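# Limits of Local Nonlinear Processing in Linear Fusion for Distributed Gaussian Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Consider a network of sensors whose statistics are jointly Gaussian under each of two hypotheses. Quan, Ma, Cui, and Sayed studied the best rule that compares a weighted sum of these statistics with a threshold. We ask how much can be gained if each sensor applies an arbitrary nonlinear map before the summation. Performance is measured by the larger error probability, expressed in Gaussian standard deviations. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue among the two correlation matrices. When each sensor has the same variance under both hypotheses, we show that the gain is $O(\kappa^{1/4})$, whatever the number of sensors and the signal-to-noise ratio. We construct networks of one-bit sensors that attain this order. If, in addition, the sensors are independent under the null hypothesis and the correlation eigenvalues are at most $b$, the largest possible gain is $\sqrt{2\ln b}+o(1)$ as $b\to\infty$. For unequal variances and bounded $\kappa$, the errors of such rules can tend to zero if and only if the sum of the Bhattacharyya distances of the individual sensors diverges.**

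***Index Terms*—Converse bounds, correlated observations, distributed detection, hypothesis testing, linear fusion.**

## I. Introduction

Many distributed detectors add up one number from each sensor and compare the total with a threshold. Counting rules, weighted votes [1], and sums of local log-likelihood ratios all have this form. The structure is attractive because a sum can be accumulated inside the network and takes only $O(N)$ operations for $N$ sensors.

Quan, Ma, Cui, and Sayed [2] studied the linear member of this family for Gaussian statistics with unequal covariance matrices, a problem that goes back to Anderson and Bahadur [3]. They observed that linear fusion can fall well short of the likelihood-ratio test (LRT) when the covariance matrices differ. Their architecture lets each sensor map its data before transmission, so it is natural to try to recover the loss by redesigning these maps.

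With dependent observations, such a redesign is difficult. Optimal quantizers behave irregularly even for two Gaussian sensors [4]. Memoryless nonlinearities followed by a sum have been optimized for stationary sequences under asymptotic, second-moment criteria [5], [6]. Guo and Zhang [7] bounded the variance of an arbitrary additive function of a Gaussian vector in terms of the correlation eigenvalues. These moment results do not limit the error probabilities, since a test can be nearly perfect although its statistic has the same mean under both hypotheses. The converse closest in spirit to ours is that of Shalaby and Papamarcou [8], who showed that identical marginals give a zero error exponent under zero-rate communication. Their setting has finite alphabets, a positivity condition, a fixed set of terminals, and many independent samples. We know of no earlier converse for a single observation that covers all local maps uniformly in $N$.

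In this correspondence, we prove such a converse and show that its dependence on the correlation eigenvalues has the right order. The main step is an error floor for hypotheses with identical marginals. When the local variances do not depend on the hypothesis, the floor limits the advantage over linear fusion at every signal-to-noise ratio (SNR). No moment or smoothness condition is placed on the maps. As in [8], we use a change of measure to matched marginals and an isoperimetric inequality. Here the latter serves to show that very small errors would force the local maps to have light tails over a range of scales.

*Notation:* $\nu$ is the standard Gaussian measure on $\mathbb R$, and $Q(z)=\nu([z,\infty))$; $\|\mathbf x\|_{\mathbf S}^2=\mathbf x^T\mathbf S^{-1}\mathbf x$; $\preceq$ is the semidefinite order; $\imath=\sqrt{-1}$. Numerical bounds on $Q$ follow from
$$\frac{z\,e^{-z^2/2}}{\sqrt{2\pi}(1+z^2)}\le Q(z)\le \tfrac12e^{-z^2/2},\qquad z\ge0 .$$

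## II. System Model

As in [2], the vector $\mathbf u=[u_1,\dots,u_N]^T$ of local statistics has the law
$$P_j=\mathcal N(\boldsymbol\mu_j,\boldsymbol\Sigma_j)\quad\text{under }\mathcal H_j,\qquad j=0,1. \tag{1}$$
Both covariance matrices are positive definite. Let $\mathbf R_j$ be the correlation matrix of $\boldsymbol\Sigma_j$, and let $0<a\le1\le b$ satisfy
$$a\mathbf I\preceq\mathbf R_j\preceq b\mathbf I,\qquad j=0,1. \tag{2}$$
We write $\kappa=b/a$. A rule with false-alarm probability $P_f$ and miss probability $P_m$ has *margin* $Q^{-1}(\max\{P_f,P_m\})$.

### A. Linear Fusion

A linear rule decides $\mathcal H_1$ when $\mathbf w^T\mathbf u\ge\gamma$, where $\mathbf w\ne\mathbf 0$. Its errors are
$$P_f=Q\!\left(\frac{\gamma-\mathbf w^T\boldsymbol\mu_0}{\sqrt{\mathbf w^T\boldsymbol\Sigma_0\mathbf w}}\right),\qquad P_m=Q\!\left(\frac{\mathbf w^T\boldsymbol\mu_1-\gamma}{\sqrt{\mathbf w^T\boldsymbol\Sigma_1\mathbf w}}\right). \tag{3}$$
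Let $d_{\rm lin}$ be the supremum of the margins of linear rules. By (3), $d_{\rm lin}\ge0$, with equality when $\boldsymbol\mu_0=\boldsymbol\mu_1$.

### B. Additive Fusion

An *additive rule* decides $\mathcal H_1$ exactly when
$$Y=\sum_{i=1}^N g_i(u_i)-\gamma\ \ge 0, \tag{4}$$
where the $g_i:\mathbb R\to\mathbb R$ are arbitrary Borel functions. Let $d_{\rm add}$ be the supremum of the margins of additive rules. Our objective is to bound the gain $d_{\rm add}-d_{\rm lin}$.

The maps and the threshold may also depend on a random variable that is independent of $\mathbf u$ and of the hypothesis. This covers dithering and noisy reporting channels. It suffices to prove lower bounds on $P_f+P_m$ for deterministic rules, since such bounds are preserved by averaging.

## III. Performance Limits

We use the following consequence of the Neyman–Pearson lemma. For any test $\phi$ with values in $[0,1]$,
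$$\mathbb E_{\mathcal N(\mathbf m,\mathbf S)}\phi\le Q(z)\ \Longrightarrow\ \mathbb E_{\mathcal N(\mathbf m',\mathbf S)}\phi\le Q(z-\|\mathbf m'-\mathbf m\|_{\mathbf S}). \tag{5}$$
Probabilities given $u_i=x$ are defined for every $x$ by the Gaussian conditional law.

*Lemma 1:* Let $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf R)$, where $\mathbf R$ is a correlation matrix with $a\mathbf I\preceq\mathbf R\preceq b\mathbf I$.

i) For $f_i\in L^2(\nu)$, we have $\operatorname{Var}\sum_i f_i(u_i)\le b\sum_i\operatorname{Var}f_i(u_i)$.

ii) If $A$ is an event and $\tau>0$ satisfies $\tau\ge2\Pr(A)$, then
$$\sum_i\nu\{x:\Pr(A\mid u_i=x)\ge\tau\}\le 4b\Pr(A)/\tau^2 .$$

iii) If $A$ is determined by the coordinates other than $u_i$, and $\Pr(A\mid u_i=x)\le Q(z)$, then
$$\Pr(A\mid u_i=x')\le Q\big(z-|x-x'|/\sqrt a\big).$$

*Proof:* Part i) is contained in [7, Corollary 1].

For ii), let $f_i(x)=\Pr(A\mid u_i=x)$ and $V=\sum_i\operatorname{Var}f_i$. By i),
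$$V=\operatorname{Cov}\Big(1_A,\sum_if_i(u_i)\Big)\le\sqrt{\Pr(A)\,bV}.$$
Thus $V\le b\Pr(A)$, and Chebyshev's inequality gives the claim.

For iii), the other coordinates have a conditional law $\mathcal N(x\mathbf c,\mathbf S)$. Block inversion gives $\|\mathbf c\|_{\mathbf S}^2=(\mathbf R^{-1})_{ii}-1\le1/a$, so (5) applies. ■

### A. Identical Marginals

We begin with hypotheses that differ only in their correlations.

*Theorem 1:* Suppose that $\boldsymbol\mu_0=\boldsymbol\mu_1$ and that $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ have the same diagonal. Then every additive rule satisfies
$$P_f+P_m\ge(2b)^{-200/\sqrt a}. \tag{6}$$
If $\boldsymbol\Sigma_0$ is also diagonal, then, regardless of $a$,
$$P_f+P_m\ge\max\left\{\frac1N,\ \frac1{20000\,b}\right\}. \tag{7}$$

*Proof:* See Appendix A for (6) and Appendix B for (7). ■

### B. Equal Local Variances

We now allow arbitrary means. This case includes the models of [2, Fig. 1].

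*Theorem 2:* Suppose that $\boldsymbol\Sigma_0$ and $\boldsymbol\Sigma_1$ have the same diagonal. Let $\eta_*$ be the right side of (6), or of (7) if $\boldsymbol\Sigma_0$ is diagonal, and put $G=Q^{-1}(\eta_*/2)$. If an additive rule achieves
$$P_f<Q(x+G),\qquad P_m<Q(y+G)$$
for some $x,y\ge0$, then a linear rule achieves $P_f<Q(x)$ and $P_m<Q(y)$. Consequently, $d_{\rm add}\le d_{\rm lin}+G$. In particular,
$$d_{\rm add}-d_{\rm lin}\le20\,a^{-1/4}\sqrt{\ln 2b}\le21\,\kappa^{1/4}. \tag{8}$$

*Proof:* Consider the ellipsoids
$$\{\mathbf m:\|\mathbf m-\boldsymbol\mu_0\|_{\boldsymbol\Sigma_0}\le x\},\qquad \{\mathbf m:\|\mathbf m-\boldsymbol\mu_1\|_{\boldsymbol\Sigma_1}\le y\}.$$
Suppose that they share a point $\mathbf m$. By (5), the given rule then tests $\mathcal N(\mathbf m,\boldsymbol\Sigma_0)$ against $\mathcal N(\mathbf m,\boldsymbol\Sigma_1)$ with both errors below $\eta_*/2$. This contradicts Theorem 1.

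The ellipsoids are therefore strictly separated by a hyperplane, so that
$$\mathbf w^T\boldsymbol\mu_0+x\sqrt{\mathbf w^T\boldsymbol\Sigma_0\mathbf w}<\gamma<\mathbf w^T\boldsymbol\mu_1-y\sqrt{\mathbf w^T\boldsymbol\Sigma_1\mathbf w}$$
for some $\mathbf w$ and $\gamma$. By (3), this is the required linear rule. Taking $x=y=d_{\rm lin}$ shows that $d_{\rm add}\le d_{\rm lin}+G$. Finally, (8) follows from (6), $2Q(z)\le e^{-z^2/2}$, and $\ln 2b\le1.05\sqrt b$. ■

### C. Unequal Local Variances

If the local variances differ, energy detection can succeed where linear fusion fails, so a different benchmark is needed. Let $\mu_{ji}$ and $\sigma_{ji}^2$ be the mean and variance of $u_i$ under $\mathcal H_j$. The Bhattacharyya distance of sensor $i$ is
$$B_i=\frac{(\mu_{1i}-\mu_{0i})^2}{4(\sigma_{0i}^2+\sigma_{1i}^2)}+\frac12\ln\frac{\sigma_{0i}^2+\sigma_{1i}^2}{2\sigma_{0i}\sigma_{1i}}. \tag{9}$$

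*Theorem 3:* Let $B=\sum_iB_i$. There is a constant $c(a,b)>0$ such that, for every model (1) satisfying (2),
$$c(a,b)\,e^{-12B/a}\le\inf_{\text{additive rules}}(P_f+P_m)\le2e^{-B/b}. \tag{10}$$
The upper bound is met by the sum of the local log-likelihood ratios.

*Proof:* See Appendix C. ■

The upper bound follows directly from a known Hölder inequality [9]; our contribution is the lower bound. For fixed $a$ and $b$, some sequence of additive rules has vanishing errors if and only if $B\to\infty$. In that case, local maps of degree two already suffice.

## IV. Networks That Attain the Limits

Any integrable additive statistic has the same mean under the two hypotheses of Theorem 1. One might therefore expect the floor to decay at most polynomially in $\kappa$. The following construction shows that it can be exponentially small in $\sqrt\kappa$. Its alternating weights are those of the ODD-MAX-BIT function of threshold logic [10].

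**Construction 1: A Tree of One-Bit Sensors**

**Input:** $0<a\le10^{-5}$ and $b\ge3$.

**Step 1:** Set $k=\lfloor b\rfloor-1$, $n=\lfloor(20a)^{-1/2}\rfloor$, and $s=\frac12\sqrt{n\ln k}$. Place a sensor at each of the $N$ nodes of the complete $k$-ary tree with levels $0,\dots,n$, the root being at level $0$.

**Step 2:** Under $\mathcal H_j$, each node at a level $l<n$ with $l\equiv j\pmod 2$ forms a *family* with its $k$ children. These families are disjoint. All statistics are standard Gaussian. Two members of one family have correlation $1-a$, and all other correlations are zero.

**Step 3:** A sensor at level $l$ *fires* if $u_i\ge s(1+l/n)$. It contributes $(-1)^{l+1}(N+1)^{n-l}$ to the sum if it fires, and $0$ otherwise. Set $\gamma=0$.

The decision is the parity of the firing level closest to the root. A firing child almost always has a firing parent when the two belong to one family, so this parity reveals the hypothesis.

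*Theorem 4:* Let $b\ge3$.

i) For $a\le10^{-5}$, Construction 1 satisfies (2) and has identical marginals. Its rule achieves
$$\max\{P_f,P_m\}\le b^{-1/(80\sqrt a)},$$
and its margin is at least $\frac1{13}a^{-1/4}\sqrt{\ln b}$.

ii) For $N=\lfloor b\rfloor$, there is a model with identical marginals, $\boldsymbol\Sigma_0=\mathbf I$, and $\boldsymbol\Sigma_1\preceq b\mathbf I$ in which an AND rule has $\max\{P_f,P_m\}\le(2\ln N)/N$.

*Proof:* See Appendix D. ■

Let $\Gamma(a,b)$ be the supremum of $d_{\rm add}-d_{\rm lin}$ over all $N$ and all models with equal local variances that satisfy (2). Let $\Gamma_0(b)$ be the corresponding supremum when $\boldsymbol\Sigma_0$ is diagonal and $a>0$ is unrestricted.

*Corollary 1:* For $a\le10^{-5}$ and $b\ge3$,
$$\tfrac1{13}\,a^{-1/4}\sqrt{\ln b}\le\Gamma(a,b)\le20\,a^{-1/4}\sqrt{\ln2b}.$$
For a given $\kappa\ge3\times10^5$, the largest gain lies between $\kappa^{1/4}/17$ and $21\kappa^{1/4}$. Moreover,
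$$\Gamma_0(b)=\sqrt{2\ln b}+o(1),\qquad b\to\infty.$$

*Proof:* Both examples have $d_{\rm lin}=0$, so the first claim follows from Theorems 2 and 4. For the second, use (8) and the choice $b=3$, $a=3/\kappa$. Finally,
$$Q^{-1}\!\left(\frac{2\ln\lfloor b\rfloor}{\lfloor b\rfloor}\right)\le\Gamma_0(b)\le Q^{-1}\!\left(\frac1{40000\,b}\right),$$
and $Q^{-1}(p)=\sqrt{2\ln(1/p)}+o(1)$ as $p\to0$. ■

## V. Numerical Results

We evaluate the bounds for the models of [2, Fig. 1], in which $\boldsymbol\Sigma_0=\mathbf I$ and $\boldsymbol\Sigma_1$ has unit diagonal. By Theorem 2, no local maps can raise the margin of optimal linear fusion by more than $Q^{-1}(1/4)\approx0.67$ with two sensors, or $Q^{-1}(1/6)\approx0.97$ with three. These values hold for all mean vectors.

Next, take $M$ independent copies of the two-sensor model, whose correlation is $0$ under $\mathcal H_0$ and $1/2$ under $\mathcal H_1$, and set all means to zero. The Bhattacharyya coefficient of one pair is $(3/4)^{1/4}(15/16)^{-1/2}<0.962$, so the LRT achieves $P_f+P_m<0.962^M$. For $M=1000$ this is below $10^{-16}$, whereas (7) keeps every additive rule at or above $5\times10^{-4}$. Since $b=3/2$, the error sum of an additive rule is at least $1/30000$ for every $M$.

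## VI. Conclusion

We have studied how far local nonlinear processing can improve linear fusion. With equal local variances, the largest gain in margin has order $\kappa^{1/4}$, and it is $\sqrt{2\ln b}+o(1)$ when the sensors are independent under the null hypothesis. To gain more in such networks, a designer must go beyond a single threshold on a sum of local terms.

The constants have not been optimized, and those in (6) and (8) are too large for numerical design. The extremal examples have equal means, and we do not claim that the full gain is available at every SNR. For unequal local variances, (10) determines the error exponent only up to constants that depend on $a$ and $b$.

## Appendix A
## Proof of (6)

Standardize the coordinates so that $P_j=\mathcal N(\mathbf 0,\mathbf R_j)$. By absorbing constants into $\gamma$, assume that each $g_i$ has median $0$ under $\nu$. Put $\eta=P_0(Y\ge0)+P_1(Y<0)$. For $t>0$, define
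$$p(t)=\sum_i\nu(|g_i|>t),\qquad \theta(t)=\sum_i\int\min\{g_i^2/t^2,1\}\,d\nu .$$
Then $p\le\theta$, and $\theta$ is continuous, nonincreasing, and tends to $0$ at infinity.

If $\theta(0+)=\sum_i\nu(g_i\ne0)$ is at most $1/4$, then $Y=-\gamma$ with probability at least $3/4$ under both hypotheses, and $\eta\ge3/4$. We may therefore assume that $\theta$ takes every value in $(0,1/4]$.

Let $Y_t$ be obtained from $Y$ by clipping each $g_i$ to $[-t,t]$. Its mean $m_t$ is the same under both hypotheses. The union bound and Lemma 1 i) give
$$P_j(Y_t\ne Y)\le\theta(t),\qquad\operatorname{Var}_jY_t\le bt^2\theta(t). \tag{11}$$

*Step 1: Upper bounds on the statistic.* We claim that, if $\eta\le\theta(t)\le1/4$, then
$$P_j(|Y|>t)\le4b\,\theta(t),\qquad \mathbb E_0|Y_t|\le10\,bt\,\theta(t). \tag{12}$$

Write $\theta=\theta(t)$. Both $P_0(Y_t\ge0)$ and $P_1(Y_t<0)$ are at most $2\theta\le1/2$. Hence $|Y_t-m_t|\ge|m_t|$ has probability at least $1/2$ under one of the hypotheses. By (11), $m_t^2\le2bt^2\theta$, and so $\mathbb E_jY_t^2\le3bt^2\theta$ for both $j$. Markov's inequality and (11) give the first bound in (12).

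For the second, equality of the means and the Cauchy–Schwarz inequality yield
$$\mathbb E_0|Y_t|+\mathbb E_1|Y_t|=2\mathbb E_0(Y_t)_++2\mathbb E_1(Y_t)_-\le4\sqrt{2\theta}\sqrt{3bt^2\theta}\le10\,bt\theta .$$

*Step 2: A lower bound on the statistic.* We claim that, if $0<\theta(t)\le1$, then
$$\mathbb E_0\min\{|Y|/t,1\}\ge\frac{a\,\theta(t)}{448\,b}. \tag{13}$$

We adapt the characteristic-function method for concentration functions [11]. Let $X,X'$ be independent copies of $g_i(u_i)$. Then $\operatorname{Var}e^{\imath\omega X}=\mathbb E[1-\cos\omega(X-X')]$. Average this over $\omega\in[0,1/t]$ and use $1-(\sin z)/z\ge\min\{z^2,1\}/7$. Because the median is zero, $|X-X'|\ge|X|$ with probability at least $1/2$ given $X$. Hence some $\omega\in[0,1/t]$ satisfies
$$\sum_i\operatorname{Var}e^{\imath\omega g_i(u_i)}\ge\theta(t)/14 .$$

Under $P_0$, write $\mathbf u=\sqrt{1-a/2}\,\mathbf v+\sqrt{a/2}\,\boldsymbol\xi$. Here $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ is independent of the Gaussian vector $\mathbf v$, whose covariance is a correlation matrix bounded by $2b\mathbf I$. Set
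$$Z_i=\operatorname{Var}\big(e^{\imath\omega g_i(u_i)}\mid v_i\big)\in[0,1],\qquad Z=\sum_iZ_i,\qquad\zeta=\mathbb EZ .$$
The Hermite expansion gives $\operatorname{Var}\mathbb E[f(u_i)\mid v_i]\le(1-a/2)\operatorname{Var}f(u_i)$ for every $f\in L^2(\nu)$. It follows that $\zeta\ge a\theta(t)/28$. Lemma 1 i), applied to $\mathbf v$, gives $\mathbb EZ^2\le\zeta^2+2b\zeta$.

The $u_i$ are independent given $\mathbf v$, so
$$\operatorname{Var}(e^{\imath\omega Y}\mid\mathbf v)=1-\prod_i(1-Z_i)\ge1-e^{-Z}\ge\frac Z{1+Z}.$$
Taking expectations and using the Cauchy–Schwarz inequality,
$$\mathbb E_0|e^{\imath\omega Y}-1|^2\ge\mathbb E\frac Z{1+Z}\ge\frac{\zeta^2}{\mathbb E[Z(1+Z)]}\ge\frac{\zeta}{1+2b+\zeta}\ge\frac{a\,\theta(t)}{112\,b}.$$
Since $|e^{\imath\omega Y}-1|^2\le4\min\{|Y|/t,1\}$, we obtain (13).

*Step 3: Small errors force light tails.* Define
$$\Lambda=\ln(2^{15}b^2),\quad s=\sqrt\Lambda\,a^{-1/4},\quad r=\sqrt\Lambda\,a^{1/4},\quad\tau=Q(s),\quad\theta_0=\frac{\tau}{65b^2}.$$
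Thus $rs=\Lambda$ and $r/\sqrt a=s$. We claim that
$$\frac{1024\,b\eta}{\tau^2}\le\theta(t)\le\theta_0\quad\Longrightarrow\quad\theta(16t)\le\frac{\theta(t)}{32}. \tag{14}$$

Assume the left side and write $\theta=\theta(t)$. Then (12) applies, $2\eta\le\tau$, and $4b\theta\le1/4$. Introduce the sets
$$K_i=\{x:P_0(Y\ge0\mid u_i=x)\ge\tau\},$$
$$F_i=\{x:g_i(x)>t\}\cup\{x:P_0(Y<-t\mid u_i=x)\ge1/2\}.$$
By Lemma 1 ii) and (12),
$$\sum_i\nu(K_i)\le\frac{4b\eta}{\tau^2},\qquad\sum_i\nu(F_i)\le\theta+64b^2\theta\le65b^2\theta\le Q(s). \tag{15}$$

We show that $F_i$ contains the $r$-neighborhood of $\{g_i>2t\}\setminus K_i$. Let $x$ belong to the latter set, and let $|x'-x|\le r$. The variable $S=Y-g_i(u_i)$ is a function of the other coordinates, and
$$P_0(S\ge-g_i(x)\mid u_i=x)<Q(s).$$
By Lemma 1 iii), the same event has probability at most $Q(s-r/\sqrt a)=1/2$ given $u_i=x'$. Therefore
$$P_0\big(Y<g_i(x')-g_i(x)\mid u_i=x'\big)\ge1/2 .$$
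Either $g_i(x')>t$ or $g_i(x')-g_i(x)<-t$. In both cases $x'\in F_i$.

The Gaussian isoperimetric inequality [12] states that a set whose $r$-neighborhood has measure at most $Q(z)$ has measure at most $Q(z+r)$. Also, $Q(z+r)\le e^{-rz}Q(z)$, by a shift of the integration variable. By (15), $\nu(F_i)=Q(z_i)$ with $s\le z_i\le\infty$. Hence
$$\nu(g_i>2t)\le e^{-\Lambda}\nu(F_i)+\nu(K_i). \tag{16}$$

For the negative tails, use instead
$$K_i=\{x:P_1(Y<0\mid u_i=x)\ge\tau\},$$
$$F_i=\{x:g_i(x)<-t\}\cup\{x:P_1(Y>t\mid u_i=x)\ge1/2\}.$$
The same argument, applied under $P_1$ to the event $\{S<-g_i(x)\}$, gives (15) and bounds $\nu(g_i<-2t)$ by the right side of (16). Summing over $i$ and both tails,
$$p(2t)\le130\,b^2e^{-\Lambda}\theta+\frac{8b\eta}{\tau^2}\le\frac\theta{64}.$$
Splitting each integral in $\theta(16t)$ at $|g_i|=2t$ gives $\theta(16t)\le p(2t)+\theta/64$. This proves (14).

*Step 4: Iteration.* Choose an integer $n$ with $2^{13}b^2/a\le2^n<2^{14}b^2/a$. Suppose, for a contradiction, that
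$$\eta\le\frac{\tau^2\theta_0}{1024\,b\cdot256^{n}}. \tag{17}$$
Choose $t_0$ with $\theta(t_0)=\theta_0$, and put $t_l=16^lt_0$. The definition of $\theta$ gives $256^{-l}\theta_0\le\theta(t_l)\le\theta_0$. Thus (12) and (14) apply at $t_0,\dots,t_n$, and $\theta(t_n)\le32^{-n}\theta_0$. By (11) and (12),
$$\mathbb E_0\min\{|Y|/t_0,1\}\le\theta(t_n)+\frac{\mathbb E_0|Y_{t_n}|}{t_0}\le11\,b\,2^{-n}\theta_0<\frac{a\,\theta_0}{448\,b}.$$
This contradicts (13). Hence (17) fails, that is,
$$\eta>\frac{\tau^3}{66560\,b^3\cdot256^n}.$$

It remains to simplify this bound. Since $s>3$, we have $\tau\ge e^{-s^2}$. Next, $66560\,b^3\le e^{2\Lambda}\le e^{2s^2}$. Finally, $\ln(1/a)\le2(a^{-1/2}-1)\le s^2-\Lambda$, so $2^n\le e^\Lambda/a\le e^{s^2}$. Thus $\eta>e^{-13s^2}$, and (6) follows from $s^2\le15\ln(2b)/\sqrt a$. ■

## Appendix B
## Proof of (7)

We keep the notation of Appendix A. The coordinates are now independent under $P_0$.

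The bound $1/N$ is a probabilistic form of the summability argument of threshold logic [13]. Draw $\mathbf v^1,\dots,\mathbf v^N$ independently from $P_1$, and define $u_i^l=v_i^{l+i}$, with superscripts taken modulo $N$. Each $\mathbf u^l$ has law $P_0$, and
$$\sum_lY(\mathbf u^l)=\sum_lY(\mathbf v^l).$$
If every $Y(\mathbf v^l)$ is nonnegative, then so is some $Y(\mathbf u^l)$. Hence $NP_f\ge(1-P_m)^N\ge1-NP_m$.

For the other bound, suppose that $\eta<1/(20000b)$. Let $\sigma_t^2=\operatorname{Var}_0Y_t\le t^2\theta(t)$. We first find $t$ such that
$$\theta(t)\le1/64,\qquad-t/2\le m_t<0,\qquad\sigma_t\le50|m_t|. \tag{18}$$
Start with a $t$ for which $\theta(t)=1/64$. If $m_t<-t/2$, increase $t$ until $m_t=-t/2$. This is possible because $m_t/t$ is continuous and tends to zero, and (18) then holds.

If instead $m_t\ge-t/2$, keep $t$. A variable with median zero has second moment at most twice its variance, so $\sigma_t^2\ge t^2/128$. By independence,
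$$\mathbb E_0(Y_t-m_t)^4\le3\sigma_t^4+4t^2\sigma_t^2\le515\,\sigma_t^4 .$$
With norms taken under $P_0$, it follows that $\|Y_t\|_4\le|m_t|+4.8\sigma_t\le5\|Y_t\|_2$. Hölder's inequality then gives $\|Y_t\|_1\ge\|Y_t\|_2/25$.

The events $\{Y_t\ge0\}$ and $\{g_i(u_i)\ge-t\text{ for all }i\}$ are increasing in the independent variables $g_i(u_i)$. By Harris's inequality [14], they are nonnegatively correlated. Together they imply $Y\ge0$, and the second has probability at least $63/64$. Hence $P_0(Y_t\ge0)\le2\eta\le10^{-4}$, and
$$m_t=2\mathbb E_0(Y_t)_+-\|Y_t\|_1\le\left(\frac2{100}-\frac1{25}\right)\|Y_t\|_2\le-\frac{\sigma_t}{50}.$$
Thus (18) holds in this case too.

Fix $i$. By (18), $Y_t$ without its $i$th term has mean at least $-5t/8$ and $P_0$-variance at most $t^2/64$. With $P_0$-probability at least $1-1/9-1/64>1/2$, this sum is at least $-t$ and none of its terms is clipped. That event is independent of $u_i$, and together with $g_i(u_i)>t$ it causes a false alarm. These false-alarm events are disjoint for different $i$, so
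$$\sum_i\nu(g_i>t)\le2P_f .$$

We have $Y\le Y_t$ unless some $g_i(u_i)$ exceeds $t$. Moreover, $\operatorname{Var}_1Y_t\le b\sigma_t^2$ by Lemma 1 i). The one-sided Chebyshev inequality and (18) now give
$$P_m+2P_f\ge P_1(Y_t<0)\ge\frac{m_t^2}{m_t^2+b\sigma_t^2}\ge\frac1{2501\,b}.$$
This contradicts $\eta<1/(20000b)$. ■

## Appendix C
## Proof of Theorem 3

For a Gaussian vector whose correlation matrix is at most $b\mathbf I$, [9, Theorem 1(i)] states that
$$\mathbb E\prod_if_i(u_i)\le\prod_i\big(\mathbb Ef_i(u_i)^b\big)^{1/b}$$
for all nonnegative measurable $f_i$. Let $g_i$ be the local log-likelihood ratio and let $\gamma=0$. Then $\mathbb E_0e^{g_i/2}=\mathbb E_1e^{-g_i/2}=e^{-B_i}$. Taking $f_i=e^{\pm g_i/(2b)}$ and using Markov's inequality bounds each error by $e^{-B/b}$.

For the lower bound, assign to each sensor whichever of its two marginals has the smaller variance, breaking ties arbitrarily. Let $\tilde P_j$ be the Gaussian law with these marginals and correlation matrix $\mathbf R_j$. Let $\eta_*$ be the right side of (6), and fix an additive rule. By Theorem 1, there is a $j$ for which the event $A$ of rejecting $\mathcal H_j$ satisfies $\tilde P_j(A)\ge\eta_*/2$.

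Standardize so that $P_j=\mathcal N(\mathbf 0,\mathbf R)$. Then
$$\tilde P_j=\mathcal N\big(\mathbf h,(\mathbf I-\mathbf E)\mathbf R(\mathbf I-\mathbf E)\big),\qquad\mathbf E=\operatorname{diag}(\epsilon_i).$$
For each $i$, either $h_i=\epsilon_i=0$, or
$$|h_i|=\frac{|\mu_{1i}-\mu_{0i}|}{\max\{\sigma_{0i},\sigma_{1i}\}},\qquad1-\epsilon_i=\frac{\min\{\sigma_{0i},\sigma_{1i}\}}{\max\{\sigma_{0i},\sigma_{1i}\}}.$$
For $\rho=1-\epsilon\in(0,1]$, we have
$$\ln\frac{1+\rho^2}{2\rho}\ge\ln\Big(1+\frac{\epsilon^2}2\Big)\ge\frac{\epsilon^2}3,\qquad\ln\frac{1+\rho^2}2\ge-\epsilon .$$
Together with (9), these give $h_i^2+\epsilon_i^2\le8B_i$ and $-\ln(1-\epsilon_i)-\epsilon_i\le2B_i$. The Kullback–Leibler divergence $D=D(\tilde P_j\|P_j)$ therefore satisfies
$$D=\sum_i\big[-\ln(1-\epsilon_i)-\epsilon_i\big]+\tfrac12\operatorname{tr}(\mathbf R^{-1}\mathbf E\mathbf R\mathbf E)+\tfrac12\|\mathbf h\|_{\mathbf R}^2\le2B+\frac{4B}a\le\frac{6B}a .$$

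After whitening $P_j$, the law $\tilde P_j$ becomes $\mathcal N(\mathbf h',\mathbf S)$, and the eigenvalues $\lambda_i$ of $\mathbf S$ lie in $(0,\kappa]$. On this interval, $(\lambda-1)^2\le2\kappa(\lambda-1-\ln\lambda)$. Under $\tilde P_j$, the variable $L=\ln(d\tilde P_j/dP_j)$ thus has mean $D$ and variance
$$\mathbf h'^T\mathbf S\mathbf h'+\tfrac12\sum_i(\lambda_i-1)^2\le2\kappa D .$$
Chebyshev's inequality gives
$$\tilde P_j(L>2D+2\kappa/\eta_*)\le\frac{2\kappa D}{(D+2\kappa/\eta_*)^2}\le\frac{\eta_*}4 .$$
Hence $P_j(A)\ge(\eta_*/4)e^{-2D-2\kappa/\eta_*}$. This proves (10) with $c(a,b)=(\eta_*/4)e^{-2\kappa/\eta_*}$. ■

## Appendix D
## Proof of Theorem 4

i) The correlation matrix of a family has eigenvalues $a$ and $1+k(1-a)\le b$, so (2) holds. The parameters satisfy $n\ge70$, $n\ge1/(5\sqrt a)$, and $k\ge\max\{2,\sqrt b\}$. Consequently,
$$s>3,\qquad s^2\ge\frac{\ln b}{40\sqrt a},\qquad N\le2k^n=2e^{4s^2},\qquad k^{n-1}\ge e^{3s^2}.$$

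Under $\mathcal H_j$, consider three events.

1) *The root fires.* This has probability $Q(s)\le\frac12e^{-s^2/2}$.

2) *In some family, a child fires and the parent does not.* Their difference then exceeds $s/n$, and it has law $\mathcal N(0,2a)$. Since $4an^2\le1/5$, the union bound gives a probability of at most $\frac N2e^{-s^2/(4an^2)}\le e^{-s^2}$.

3) *No sensor fires.* Select one child of each node at level $n-1$. These $k^{n-1}$ leaves are independent, and each fires with probability $Q(2s)\ge e^{-5s^2/2}$. The event thus has probability at most $\exp(-e^{s^2/2})\le e^{-s^2}$.

Suppose that none of these events occurs. The smallest firing level $l$ then exists and is positive. If $l\not\equiv j\pmod2$, a firing node at level $l$ shares a family with its parent. The parent must then fire, which contradicts the choice of $l$. Hence $l\equiv j\pmod 2$.

One weight at level $l$ exceeds in magnitude all deeper weights combined. The sum is therefore positive for odd $l$ and negative for even $l$, and the decision is correct. Each error probability is thus at most
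$$\tfrac12e^{-s^2/2}+2e^{-s^2}\le e^{-s^2/2}\le b^{-1/(80\sqrt a)}.$$
Since $e^{-s^2/2}\le Q(s/2)$ for $s>3$, the margin is at least $s/2\ge\frac1{13}a^{-1/4}\sqrt{\ln b}$.

ii) Take zero means, $\boldsymbol\Sigma_0=\mathbf I$, and $\boldsymbol\Sigma_1=\rho\mathbf 1\mathbf 1^T+(1-\rho)\mathbf I$ with $0<\rho<1$. Then $\boldsymbol\Sigma_1\preceq N\mathbf I\preceq b\mathbf I$. Choose $z$ with $Q(z)=(\ln N)/N$, and decide $\mathcal H_1$ when every $u_i\ge-z$. We have $P_f=(1-Q(z))^N\le1/N$, while $P_m\to Q(z)$ as $\rho\to1$. Any $\rho$ sufficiently close to $1$ gives the claim. ■
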